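\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\rown}[1]{\lVert#1\rVert_{2,\infty}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}
\newcommand{\hD}{\hat{\bm{D}}}
\newcommand{\hL}{\hat{\bm{\Lambda}}}
\newcommand{\hP}{\hat{\bm{P}}}
\newcommand{\hU}{\hat{\bm{U}}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\pcal}{\mathcal{P}}

\title{\bf An elementary proof of exact core identification\\ in sparse networks}
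\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The informative part of a network is often surrounded by nodes that connect
without any pattern. Miao and Li proved that a spectral algorithm separates
the two parts exactly, even when the expected degrees are only logarithmic.
Their proof imports a row-wise eigenspace perturbation theorem and a sharp
concentration theorem for random graphs. This paper gives a short proof that
needs neither. It consists of one count of walks and one geometric series,
and it quotes only the inequalities of Markov and Weyl. The argument yields
the full theorem, removes its condition-number assumption, and weakens its
signal requirement when the rank is large. With one Chernoff bound added, it
also covers the degree-corrected algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

A network model is usually a good description of only some of the nodes. The
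others add noise, and one would like to discard them before fitting the
model. \citet{miao} formalize this task by calling a node peripheral if its
connection probabilities are constant, possibly after a degree correction.
No form is imposed on the remaining nodes, which make up the core. Their
algorithm computes a truncated singular value decomposition (SVD) of the
adjacency matrix and ranks the nodes by how much the rows of the result vary.
Their main theorem is a strong consistency guarantee: with high probability,
no node is misclassified.

The difficulty in this theorem is that the truncated SVD must be accurate in
every row, for expected degrees as small as a multiple of $\log n$. Miao and
Li obtain this by combining the spectral norm bound of \citet{leirinaldo}
with the eigenspace perturbation theory of \citet{lei}. Both are substantial.
The first rests on a combinatorial discrepancy argument. The central bound of
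the second has a proof of about twenty pages, which involves leave-one-out
matrices, a contour integral and a partition of the spectrum.

Row-wise bounds of this kind have mainly been approached in two ways. The
leave-one-out method \citep{abbe,lei,monograph} reaches logarithmic degrees.
It introduces an auxiliary eigenspace for each node, compares eigenspaces
through the Davis--Kahan theorem, applies separate concentration bounds to
the noise matrix and to its rows, and solves a self-bounding inequality. The
second method is more direct. It expands the eigenvectors in a Neumann series
and bounds the powers of the noise by moments. It was used by \citet{erdos},
applied to the truncated SVD by \citet{jain}, and developed for networks by
\citet{eldridge}, \citet{cape} and \citet{mao}. These arguments, however, lose
a factor of at least $\log n$ for each power of the noise. The resulting
network bounds need degrees of order $(\log n)^{2+\epsilon}$
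\citep[Table~1]{lei}, so they do not give the theorem of Miao and Li.
\citet{asym} reduce the loss to $\sqrt{\log n}$ for non-symmetric noise whose
entries are all independent. Related bounds of \citet{yan} allow symmetric
matrices, but they assume symmetrically distributed entries and carry more
logarithms.

This paper shows that a stripped-down form of the second method proves the
whole theorem. Its outline is borrowed. The series is equation~(11) of
\citet{cape}. Taking a moment of order about $(\log n)/k$ for the $k$th power
follows \citet{erdos} and \citet{jain}, and sorting the steps of a walk by
whether they reach a new node is classical \citep{furedi}. Two adjustments
make the proof both short and sufficient. First, we charge each step of a
walk either for a new node or for a return to an old one, never for both.
This loses only $\sqrt{\log n}$ per power for an undirected network. Second,
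we let the powers of the noise act on an arbitrary fixed matrix, at no cost
in its number of columns. Taking the probability matrix itself controls the
series with no incoherence or condition number. Taking the identity gives the
spectral norm bound. A single count therefore replaces both imported
theorems, and no eigenspaces have to be compared or aligned. Our claim
concerns the simplicity of the proof, not the novelty of the row-wise rate.

Section~\ref{sec:method} recalls the models and algorithms.
Section~\ref{sec:theory} states the guarantees and compares them with the
original ones, and Section~\ref{sec:disc} discusses their scope. Complete
proofs are in the appendix. Theorem numbers for \citet{miao} refer to the
arXiv version of January 2021.

\section{Methodology}\label{sec:method}

{\bfseries Notations.} For a matrix $\bM$, we write $\bM^t$ for its
transpose, $\bM_{i,*}$ for its $i$th row, $\norm{\bM}$ for its spectral norm,
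and $\rown{\bM}=\max_i\norm{\bM_{i,*}}$. If $\bM$ has $n$ rows, then
\[
\rown{\bM\bm{N}}\le\rown{\bM}\norm{\bm{N}}
\qquad\text{and}\qquad
\rown{\bM}\le\norm{\bM}\le\sqrt n\,\rown{\bM}.
\]
We use these facts without comment. The centering matrix
$\bH=\bI_n-n^{-1}\bm1_n\bm1_n^t$ is an orthogonal projection that sends
constant vectors to zero. Logarithms are natural, and $n\ge3$ throughout.

\subsection{The core-periphery models}

Let $\bP\in[0,1]^{n\times n}$ be symmetric, with
$p^*=\max_{i,j}\bP_{ij}>0$. The adjacency matrix $\bA$ is symmetric with zero
diagonal, and its entries $\bA_{ij}\sim\mathrm{Bernoulli}(\bP_{ij})$, $i<j$,
are independent. The noise is $\bE=\bA-\bP$. The diagonal of $\bP$ may be zero
or not; in either case the diagonal of $\bE$ is deterministic. Put
$d_i=\sum_j\bP_{ij}$, $d_{\min}=\min_i d_i$ and
$\bD=\mathrm{diag}(d_1,\dots,d_n)$. \citet{miao} define two kinds of periphery
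$\pcal$. For both, the core $\ccal$ is the complement of $\pcal$, and we
assume that it is not empty.

\begin{definition}[ER-type model]\label{def:er}
Node $i$ belongs to $\pcal$ if and only if $\bP_{ij}$ takes the same value
for all $j\ne i$.
\end{definition}

\begin{definition}[Configuration-type model]\label{def:config}
Here $d_{\min}>0$, and node $i$ belongs to $\pcal$ if and only if
$\bP_{ij}=d_id_j/\sum_kd_k$ for all $j\ne i$.
\end{definition}

\subsection{The spectral algorithms}

Let $\lambda_j$ and $\hat\lambda_j$ be the eigenvalues of $\bP$ and $\bA$,
each listed by decreasing absolute value. Given a rank $1\le r<n$, separate
the first $r$ eigenpairs from the others:
\[
\bP=\bU\bL\bU^t+\bU_\bot\bL_\bot\bU_\bot^t,\qquad
\bA=\hU\hL\hU^t+\hU_\bot\hL_\bot\hU_\bot^t .
\]
Then $\hP=\hU\hL\hU^t$ is the rank-$r$ truncated SVD of $\bA$. Let $\hD$ be the
diagonal matrix of the observed degrees $\hat d_i=\sum_j\bA_{ij}$.
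Algorithms~1 and~2 of \citet{miao} compute, respectively, the scores
\[
S_i=\norm{\hP_{i,*}\bH}
\qquad\text{and}\qquad
S_i'=\norm{\hP_{i,*}\hD^{-1}\bH},
\]
and return the $|\ccal|$ nodes that score highest. We say that an algorithm
\emph{identifies the core exactly} if every core node scores strictly higher
than every periphery node.

\section{Theoretical properties}\label{sec:theory}

We treat the ER-type model first, since it is the setting of the main theorem.

\subsection{Theory under the ER-type model}

The strength of the signal is measured by
$h(n)=\min_{i\in\ccal}\norm{\bP_{i,*}\bH}$. The following is Assumption~1 of
\citet{miao}, with names given to its constants. The rank $r$ may grow
with~$n$.

\begin{assumption}[Approximate low-rankness]\label{ass:rank}
For some constants $a,b>0$, we have $|\lambda_r|\ge a\,np^*/\sqrt r$ and
$|\lambda_{r+1}|\le b\sqrt{p^*\log n}$.
\end{assumption}

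\begin{theorem}\label{thm:er}
Let $\bP$ follow Definition~\ref{def:er} and satisfy
Assumption~\ref{ass:rank}. For every $\gamma>0$ there is a constant
$C=C(a,b,\gamma)$ such that, if
\begin{equation}\label{eq:signal}
h(n)\ge C\sqrt{rp^*\log n},
\end{equation}
then Algorithm~1 identifies the core exactly with probability at least
$1-n^{-\gamma}$.
\end{theorem}

Theorem~1 of \citet{miao} reaches this conclusion for large $n$, with a
larger multiple of $n^{-\gamma}$ as the failure probability. In addition to
Assumption~\ref{ass:rank}, it requires that $\rown{\bU}\le\mu_0\sqrt{r/n}$,
that $np^*$ be at least of order $\mu_0^2r\max\{\log n,r\}$, that
$|\lambda_1/\lambda_r|$ be bounded, and that
\begin{equation}\label{eq:original}
h(n)\ge C\Big(\mu_0\sqrt{r(\log n+r)p^*}+\mu_0^2r\sqrt{p^*}\Big).
\end{equation}
The squared row norms of $\bU$ sum to $r$, so $\mu_0\ge1$. Hence
\eqref{eq:original} implies \eqref{eq:signal}, and Theorem~\ref{thm:er}
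contains the original theorem. No incoherence or density hypothesis appears
because suitable forms of both are automatic. Indeed,
$\rown{\bP}\le\sqrt n\,p^*$, so the identity $\bU=\bP\bU\bL^{-1}$ gives
$\rown{\bU}\le a^{-1}\sqrt{r/n}$, and \eqref{eq:signal} gives
$np^*\ge C^2r\log n$.

Miao and Li write \eqref{eq:original} in order notation. Its constant must be
understood as sufficiently large, as a block model shows. Let the core consist
of half of the nodes, with $\bP_{ij}=p^*$ for $i,j\in\ccal$ and
$\bP_{ij}=p^*/2$ otherwise. Then $r=2$, $\mu_0=1$, the nonzero eigenvalues are
$(3\pm\sqrt5)np^*/8$, and $h(n)=\sqrt n\,p^*/4$. Theorem~\ref{thm:er} applies
once $np^*\ge32C^2\log n$. When $np^*=\frac12\log n$, all the conditions still
hold up to constants. But each core node is then isolated with probability
$n^{-3/8+o(1)}$, and two of these events have joint probability
$(1-p^*)^{-1}$ times the product of their probabilities. By Chebyshev's
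inequality, some core node is isolated with probability tending to one. Its
score is zero, because $\hP=\bA\hU\hU^t$.

\subsection{Theory under the configuration-type model}

For the degree-corrected scores, the signal is
$h'(n)=\min_{i\in\ccal}\norm{\bP_{i,*}\bD^{-1}\bH}$.

\begin{theorem}\label{thm:config}
Let $\bP$ follow Definition~\ref{def:config} and satisfy
Assumption~\ref{ass:rank}. For every $\gamma>0$ there is a constant
$C'=C'(a,b,\gamma)$ such that, if
\begin{equation}\label{eq:signal2}
h'(n)\ge C'\left(\frac{\sqrt{rp^*\log n}}{d_{\min}}
+\rown{\bP\bD^{-1}}\sqrt{\frac{\log n}{d_{\min}}}\right),
\end{equation}
then Algorithm~2 identifies the core exactly with probability at least
$1-3n^{-\gamma}$.
\end{theorem}

This contains Theorem~3 of \citet{miao}, whose hypotheses force the ratio of
$h'(n)$ to the bracket in \eqref{eq:signal2} to diverge. Their Theorems~5
and~6, which relax Assumption~\ref{ass:rank}, follow from the same argument;
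see Appendix~\ref{app:general}.

\section{Discussion}\label{sec:disc}

We have derived exact core identification at logarithmic degree from a single
moment bound. The proof is short because the theorem already allows a factor
$\sqrt{\log n}$ for the maximum over the nodes. The noise can therefore be
measured at the scale $\sqrt{np^*\log n}$ throughout, even in spectral norm,
and at this scale a crude count of walks is enough.

The crude count has limits. It does not give the sharp order $\sqrt{np^*}$ of
$\norm{\bE}$, which Miao and Li use in their weak consistency theorems, and we
have not revisited those results or their data-driven thresholds. Our
constants are also far from optimal. Finding the exact threshold for core
identification would call for a finer analysis.

\appendix
\section{Proofs}

\subsection{Proofs under the ER-type model}

Fix $\gamma>0$ and suppose that $\lambda_r\ne0$. The proofs use three
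quantities:
\begin{itemize}
\item the size of the largest row, $\rho=\rown{\bP}$;
\item the noise level $\tau=C_\gamma\sqrt{np^*\log n}$, where
$C_\gamma=4e^{2+\gamma/2}$;
\item the error level $\delta=5\tau\rho/|\lambda_r|+|\lambda_{r+1}|$.
\end{itemize}
The ratio $\rho/|\lambda_r|$ takes the place of incoherence; it also appears
in \citet{abbe} and \citet{lei}. Since $0\le\bP_{ij}\le p^*\le1$,
\begin{equation}\label{eq:trivial}
\rho\le\sqrt n\,p^*\le\tau
\qquad\text{and}\qquad
|\lambda_r|\le\norm{\bP}\le\sqrt n\,\rho\le np^*.
\end{equation}
We use Weyl's inequality for singular values, which states that
$\big||\hat\lambda_j|-|\lambda_j|\big|\le\norm{\bE}$ for every $j$. The three
lemmas below do not depend on any core-periphery structure.

\begin{lemma}\label{lem:walks}
Let $\bW$ be a deterministic matrix with $n$ rows and $\rown{\bW}\le1$. Let
$k,q$ be positive integers such that $m=kq$ satisfies $m+1\le np^*$. Then, for
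every node $i$,
\[
\mathbb{E}\,\norm{(\bE^k\bW)_{i,*}}^{2q}\le\big(4np^*(m+1)\big)^m .
\]
\end{lemma}

\begin{proof}
The row $(\bE^k\bW)_{i,*}$ is the sum of
$\bE_{ij_1}\bE_{j_1j_2}\cdots\bE_{j_{k-1}j_k}\bW_{j_k,*}$ over all walks
$(i,j_1,\dots,j_k)$, with loops allowed. The $q$th power of its squared norm
is thus a sum over $2q$-tuples of such walks. Each term is a product $X$ of
$2m$ entries of $\bE$, one for each step, times $q$ inner products of rows of
$\bW$. The inner products are deterministic and lie in $[-1,1]$, so it
suffices to bound the sum of $|\mathbb{E}X|$ over all tuples.

Read the $2m$ steps in order, one walk after another. Call a step \emph{new}
if it ends at a node not yet visited, where $i$ counts as visited from the
start. Suppose that there are $v$ new steps. Each joins a visited node to an
unvisited one, so they use $v$ different unordered pairs of distinct nodes.
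The corresponding entries of $\bE$ are independent and centered, with variance
at most $p^*$. If one of these pairs is traversed only once in the tuple, then
$\mathbb{E}X=0$. Otherwise $v\le m$, and, as all entries of $\bE$ lie in
$[-1,1]$, $|X|$ is at most the product of the squares of these $v$ entries.
Hence $|\mathbb{E}X|\le(p^*)^v$.

A tuple is determined by the endpoints of its steps. There are
$\binom{2m}{v}$ choices of which steps are new, at most $n$ endpoints for each
new step, and at most $v+1\le m+1$ endpoints for each other step. Since
$m+1\le np^*$, the sum is at most
\[
\sum_{v=0}^m\binom{2m}{v}(np^*)^v(m+1)^{2m-v}\le4^m(np^*)^m(m+1)^m .
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:powers}
If $np^*\ge4\log n$, then with probability at least $1-n^{-\gamma}$,
\begin{equation}\label{eq:event}
\norm{\bE}\le\tau
\qquad\text{and}\qquad
\rown{\bE^k\bP}\le\tau^k\rho\quad\text{for all }k\ge1.
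\end{equation}
\end{lemma}

\begin{proof}
Let $\ell=\lceil\log n\rceil$. For $k\le\ell$ take $q=\lceil\ell/k\rceil$, so
that $m=kq$ satisfies $m\ge\log n$ and $m+1\le2\ell\le4\log n$. For $\bW$ as
in Lemma~\ref{lem:walks}, Markov's inequality gives
\[
\mathbb{P}\Big(\norm{(\bE^k\bW)_{i,*}}>(\tau/e)^k\Big)
\le\Big(\frac{16e^2np^*\log n}{\tau^2}\Big)^m
=e^{-(\gamma+2)m}\le n^{-\gamma-2}.
\]
Apply this to every $i$, with $\bW=\bP/\rho$ for each $k\le\ell$, and with
$\bW=\bI_n$ for $k=\ell$. This makes $n(\ell+1)\le n^2$ events, so with
probability at least $1-n^{-\gamma}$ none of them occurs. In that case the
second bound in \eqref{eq:event} holds for $k\le\ell$. Moreover, since $\bE$ is
symmetric and $\sqrt n\le e^{\ell/2}$,
\[
\norm{\bE}^\ell=\norm{\bE^\ell}\le\sqrt n\,\rown{\bE^\ell}
\le\sqrt n\,(\tau/e)^\ell\le(\tau/\sqrt e)^\ell .
\]
This proves the first bound. For $k>\ell$, it also gives
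$\rown{\bE^k\bP}\le\norm{\bE}^k\norm{\bP}\le\tau^ke^{-k/2}\sqrt n\,\rho
\le\tau^k\rho$.
\end{proof}

\begin{lemma}\label{lem:rows}
If $\delta<\rho$, then $\rown{\hP-\bP}\le\delta$ with probability at least
$1-n^{-\gamma}$.
\end{lemma}

\begin{proof}
The hypothesis and \eqref{eq:trivial} give $np^*\ge|\lambda_r|>5\tau$ and
$|\lambda_{r+1}|<\rho\le\tau$. In particular $np^*\ge4\log n$, so by
Lemma~\ref{lem:powers} we may assume \eqref{eq:event}. By Weyl's inequality,
\[
|\hat\lambda_r|\ge|\lambda_r|-\tau>4\tau
\qquad\text{and}\qquad
|\hat\lambda_{r+1}|\le2\tau .
\]
Write $\bA\hU=\hU\hL$ as $\hU=\bP\hU\hL^{-1}+\bE\hU\hL^{-1}$, and substitute
this identity repeatedly into its last term. The remainder
$\bE^N\hU\hL^{-N}$ has norm at most $4^{-N}$, so
$\hU=\sum_{k\ge0}\bE^k\bP\hU\hL^{-k-1}$. Multiplying on the right by
$\hL\hU^t$ and setting $\bQ=\bI_n-\hU\hU^t$, we obtain
\[
\hP-\bP=\sum_{k\ge1}\bE^k\bP\,\hU\hL^{-k}\hU^t-\bP\bQ .
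\]
By \eqref{eq:event}, every row of the series has norm at most
\[
\sum_{k\ge1}\frac{\tau^k\rho}{(|\lambda_r|-\tau)^k}
=\frac{\tau\rho}{|\lambda_r|-2\tau}\le\frac{2\tau\rho}{|\lambda_r|}.
\]
For the last term, note that
$\norm{\bP\bQ}\le\norm{\bA\bQ}+\norm{\bE}\le|\hat\lambda_{r+1}|+\tau\le3\tau$.
The identity
$\bP=\bP(\bU\bL^{-1}\bU^t)\bP+\bU_\bot\bL_\bot\bU_\bot^t$ then yields
\[
\rown{\bP\bQ}\le\frac{\rho}{|\lambda_r|}\norm{\bP\bQ}+|\lambda_{r+1}|
\le\frac{3\tau\rho}{|\lambda_r|}+|\lambda_{r+1}| .
\]
The two bounds add up to $\delta$.
\end{proof}

Theorem~\ref{thm:er} is a special case of the next result, which does not
need Assumption~\ref{ass:rank}.

\begin{theorem}\label{thm:er-general}
Let $\bP$ follow Definition~\ref{def:er}. If $h(n)>2\delta+p^*$, then
Algorithm~1 identifies the core exactly with probability at least
$1-n^{-\gamma}$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:er-general} and~\ref{thm:er}]
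Since $h(n)\le\rho$, we have $\delta<\rho$. By Lemma~\ref{lem:rows}, with
probability at least $1-n^{-\gamma}$, every score $S_i$ is within $\delta$ of
$\norm{\bP_{i,*}\bH}$. A periphery row of $\bP$ differs from a constant vector
only in its diagonal entry, and there by at most $p^*$. Thus
$\norm{\bP_{i,*}\bH}\le p^*$ for $i\in\pcal$. For all $i\in\pcal$ and
$j\in\ccal$ we get
\[
S_i\le p^*+\delta<h(n)-\delta\le S_j ,
\]
which proves Theorem~\ref{thm:er-general}.

Now let Assumption~\ref{ass:rank} hold. Using $\rho\le\sqrt n\,p^*$, we find
$\delta\le(5C_\gamma/a+b)\sqrt{rp^*\log n}$. Also
$p^*\le\sqrt{rp^*\log n}$. With $C=10C_\gamma/a+2b+2$, it follows that
\begin{equation}\label{eq:delta}
2\delta+p^*<C\sqrt{rp^*\log n}.
\end{equation}
So \eqref{eq:signal} implies $h(n)>2\delta+p^*$, and Theorem~\ref{thm:er} is
proved.
\end{proof}

\subsection{Proofs under the configuration-type model}

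Put $\rho'=\rown{\bP\bD^{-1}}$ and
$\eta=\sqrt{3(\gamma+1)(\log n)/d_{\min}}$. The only new tool is Chernoff's
bound: if $Y$ is a sum of independent $[0,1]$-valued random variables,
$\mathbb{E}Y=d$ and $0<\eta\le1$, then
$\mathbb{P}(|Y-d|\ge\eta d)\le2e^{-\eta^2d/3}$.

\begin{theorem}\label{thm:config-general}
Let $\bP$ follow Definition~\ref{def:config}. If
\begin{equation}\label{eq:general2}
h'(n)>\frac{4\delta+p^*}{d_{\min}}+8\eta\rho',
\end{equation}
then Algorithm~2 identifies the core exactly with probability at least
$1-3n^{-\gamma}$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:config-general} and~\ref{thm:config}]
Since $h'(n)\le\rho'\le\rho/d_{\min}$, condition \eqref{eq:general2} forces
$\delta<\rho$ and $\eta<1/8$. Apply Chernoff's bound to each
$\hat d_i+\bP_{ii}$, whose mean is $d_i$, and note that
$\bP_{ii}\le1\le\eta^2d_i\le\eta d_i$. With probability at least
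$1-2n^{-\gamma}$, we get $|\hat d_i-d_i|\le2\eta d_i$ for all $i$. Then
$\hat d_i\ge d_i/2$ and $|d_i/\hat d_i-1|\le4\eta$. If the bound of
Lemma~\ref{lem:rows} holds as well, the identity
\[
\hP\hD^{-1}-\bP\bD^{-1}=(\hP-\bP)\hD^{-1}+\bP\bD^{-1}(\bD\hD^{-1}-\bI_n)
\]
shows that every $S_i'$ is within $2\delta/d_{\min}+4\eta\rho'$ of
$\norm{\bP_{i,*}\bD^{-1}\bH}$. The latter is at least $h'(n)$ on the core. On
the periphery it is at most $p^*/d_{\min}$, because $\bP_{i,*}\bD^{-1}$ has
entries in $[0,p^*/d_{\min}]$ and is constant outside coordinate $i$. So
\eqref{eq:general2} separates the scores, which proves
Theorem~\ref{thm:config-general}. By \eqref{eq:delta},
Theorem~\ref{thm:config} follows with $C'=\max\{2C,\,8\sqrt{3(\gamma+1)}\}$.
\end{proof}

\subsection{The general versions of Miao and Li}\label{app:general}

Theorems~5 and~6 of \citet{miao} relax Assumption~\ref{ass:rank} and keep the
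condition $\rown{\bU}\le\mu_0\sqrt{r/n}$. Write
$T=\mu_0|\lambda_1/\lambda_r|\sqrt{rp^*\log n}$, so that $T\ge p^*$. After
nonnegative terms are discarded, their signal conditions imply, respectively,
\[
h(n)\ge KT+2|\lambda_{r+1}|+p^*
\qquad\text{and}\qquad
h'(n)\ge K\Big(\frac{T+|\lambda_{r+1}|}{d_{\min}}+\eta\rho'\Big).
\]
Here $K$ is a sufficiently large constant in the first case, and any constant,
for large $n$, in the second. Since $h(n)\le\rho$ and
$d_{\min}h'(n)\le\rho$, either inequality gives $|\lambda_{r+1}|\le\rho/2$.
Combined with $\rho\le\rown{\bU}|\lambda_1|+|\lambda_{r+1}|$, this yields
$\rho\le2\mu_0|\lambda_1|\sqrt{r/n}$, and hence
$\delta\le10C_\gamma T+|\lambda_{r+1}|$. For $K>40C_\gamma+1$, the hypothesis of
Theorem~\ref{thm:er-general} or Theorem~\ref{thm:config-general},
respectively, is therefore satisfied.

\end{document}
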